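# Matching games with partial information as a Gaussian matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable marriages among agents who know only part of the opposite side and rank their links at random. The mean number $a_{mw}$ of links between a man and a woman is arbitrary. The actual number is Poisson, modulated by exponentially distributed individual efforts. We prove that this market is described exactly, at every finite size, by a matrix $H$ of independent complex Gaussian entries with variances $a_{mw}$. The set of married agents is drawn according to the squared minors of $H$. The men's energies in the male optimal state, multiplied by their efforts, are distributed as the squared moduli of a Gaussian field with covariance $(1+HH^*)^{-1}$.

For this model we deduce a mean-field law whose relative error depends only on $\max a_{mw}$, when this is below $1/3$, and a central limit theorem for the number of marriages, when the intensities are bounded and the variance diverges. We show that a uniform increase of information improves every agent's best stable outcome in distribution, and that the marriage probabilities determine the intensities. We also obtain a spanning-tree formula for the marriage probabilities on any fixed bipartite graph with uniformly random lists.

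## 1. Marriage model on a network of acquaintances

In the Marriage Problem [1] two groups, conventionally men and women, form pairs according to individual preferences. The same picture serves for workers and firms, or for buyers and sellers. In all these cases a relation can form only between agents who know of each other.

Laureti and Zhang [2] asked how the outcome depends on this knowledge. They studied a homogeneous population, in which everybody knows a fraction $\alpha$ of the other side and follows a simple search rule, by simulations and mean-field estimates. They found that the average rank of a partner decreases like $\alpha^{-1/2}$, that a minority loses when information grows, and that informing one side benefits society as a whole. They also pointed out that real contacts are very unevenly distributed. Here we take up these questions for stable matchings, with an arbitrary pattern of contacts.

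Most of what is known is asymptotic. For complete lists, Knuth's integral formula [3] and the analysis of the proposal algorithm give the number of stable matchings and their ranks [4, 5]. Homogeneous markets with incomplete lists are treated in [6, 7, 8]. For heterogeneous populations, Dagsvik [9] and Menzel [10] obtained mean-field equations, and Ashlagi, Braverman and Zhao [11] obtained welfare distributions. These results concern large markets in which all pairs have comparable weights.

The closest exact result is due to Mauras [12]. By inclusion–exclusion over rotations he wrote the probability that a matching is male optimal as an alternating sum of integrals. He concluded that the male and female optimal matchings have the same law. A related expansion for roommates appears in [13].

We show that, when individual search efforts are exponentially distributed, such a sum becomes a determinant, and the determinant is a Gaussian average. The whole outcome of the Gale–Shapley algorithm is then encoded in a random matrix whose variances are the intensities of acquaintance (Theorem 1). No limit is taken and no regularity of the network is assumed. To our knowledge this correspondence is new. It explains why the equations of [9, 10] have the same form as the self-consistent equations for random matrices with a variance profile [14].

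Section 2 proves the correspondence. Sections 3–5 apply it to individual energies, to the role of information and to the power of a matchmaker. Section 4.5 dispenses with the random efforts and treats a fixed graph.

## 2. Stable states and Gaussian matrices

We take finitely many men $m$ and women $w$, not necessarily in equal numbers. The letters $u,v$ denote agents of either sex. Fix intensities $a_{mw}=a_{wm}\ge0$, put $a_{uv}=0$ for agents of the same sex, and let $\bar a=\max a_{mw}$. The market is drawn as follows.

- Each agent has an *effort* $t_v$. The efforts are independent exponential variables of mean one.
- Given the efforts, each pair $(m,w)$ is joined by an independent Poisson number of *links*, of mean $a_{mw}t_mt_w$.
- Each link carries an *energy* for each of its two ends. All energies are independent and uniform on $(0,1)$. Lower energy is preferred, and staying single has energy $1$.

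This is the Norros–Reittu network [15], with exponential weights, an arbitrary kernel and uniformly random preferences. A constant $a_{mw}=\alpha$ plays the role of the information level of [2], whose ranks correspond to $N$ times our energies.

Parallel links stand for different terms on which the same pair could agree. The mean number of pairs of parallel links between $m$ and $w$ is $2a_{mw}^2$, so few links are repeated when $\bar a$ is small. In terms of the utilities $-\log(t_v\times\text{energy})$, the model is a logit market with contracts and Gumbel outside options, of the kind considered in [9].

A *state* is a set of links with no common ends. It is *stable* if no link blocks it, that is, gives both its ends a strictly lower energy. The proposal algorithm, run on links, yields the *male optimal* state, which is the best stable state for every man and the worst for every woman [1, 16]. Let $\mu$ be its set of couples. We write $\epsilon_v$ for the energy of $v$ in the stable state that is optimal for $v$'s own sex, and put $X_m=t_m\epsilon_m$.

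On the matrix side, let $H_{mw}$ be independent, centred, circularly symmetric complex Gaussians with $\mathbb E|H_{mw}|^2=a_{mw}$. Put

$$C=(1+HH^*)^{-1},\qquad Z=\det(1+HH^*)=\sum_{|I|=|J|}|\det H_{IJ}|^2 . \tag{1}$$

The last equality is the Cauchy–Binet formula. The sum runs over sets $I$ of men and $J$ of women, and the empty determinant is $1$. Given $H$, let $\phi=(\phi_m)$ be a centred, circularly symmetric complex Gaussian vector with covariance $C$.

Finally, let $M$ be a matching, that is, a set of disjoint couples. Let $J$ be its set of married women and $m(w)$ the husband of $w$. We attach to $M$ the complex weight

$$\omega_M=\frac1Z\,\prod_{w\in J}H_{m(w),w}\;\,\overline{\det\big(H_{m(w),w'}\big)_{w,w'\in J}}\;. \tag{2}$$

**Theorem 1.** *For every array of intensities, every matching $M$ and every bounded measurable function $f$,*

$$\mathbb E\big[f\big((X_m)_m\big)\,\mathbf 1\{\mu=M\}\big]=\mathbb E\big[f\big((|\phi_m|^2)_m\big)\,\omega_M\big]. \tag{3}$$

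*In particular $(X_m)_m$ has the same law as $(|\phi_m|^2)_m$, and for $|I|=|J|$*

$$\mathbb P(\text{the married men are }I\text{ and the married women are }J)=\mathbb E\,\frac{|\det H_{IJ}|^2}{\det(1+HH^*)} . \tag{4}$$

The last two statements follow from (3). By the Leibniz expansion, the weights of the matchings between $I$ and $J$ add up to $|\det H_{IJ}|^2/Z$. By (1), all the weights add up to one.

Transposing $H$ gives the corresponding statement for women. It leaves $\omega_M$ unchanged, so the couples have the same law whichever side proposes, in agreement with [12].

We prove (3) by computing its two sides separately.

### 2.1 The male optimal state

Consider a stable state. Call a link an *offer* to its woman if its man strictly prefers it to his present situation. If a married woman $w$ has offers, and the one she likes best comes from the husband of $w'$, draw an arrow $w\to w'$. Loops are allowed. The cycles of arrows are the rotations of [17], and the next criterion is classical. We include its proof because we have singles and parallel links. Almost surely there are no ties.

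**Lemma 2.** *All stable states have the same singles. A stable state is male optimal if and only if its arrows contain no cycle.*

*Proof.* Let $S$ be stable and let $S^*$ be male optimal. Every man married in $S$ is married in $S^*$. Every woman married in $S^*$ is married in $S$, since otherwise her link in $S^*$ would block $S$. Counting couples shows that both inclusions are equalities.

Suppose the arrows of $S$ contain a cycle, and let each woman on it take her best offer. The men who make these offers are exactly the husbands of the women on the cycle. We therefore obtain a state in which these men are better off and the other men are unaffected.

A link blocking the new state would be an offer in $S$. If its woman is off the cycle, it would block $S$. If she is on the cycle, it would beat her best offer. Hence the new state is stable, and $S\ne S^*$.

Conversely, suppose $S\neq S^*$, and let $U$ be the nonempty set of men who strictly prefer $S^*$. They are married in both states, and the other men have the same situation in both. So the set $U'$ of wives of $U$ is the same in both states.

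Each $w\in U'$ has an offer in $S$, namely her link in $S^*$. Her best offer comes from a man of $U$, because a better offer from any other man would block $S^*$. Every woman of $U'$ thus has an arrow into $U'$, and there is a cycle. ∎

### 2.2 Probability of a matching

Multiply all the energies of each agent by his or her effort. The market can then be built from independent Poisson processes $\Pi_{mw}$ of intensity $a_{mw}$ on $(0,\infty)^2$, independent of the efforts. A point $(x,y)\in\Pi_{mw}$ is a link when $x<t_m$ and $y<t_w$. A state gives each agent a rescaled energy $x_m$ or $y_w$, which equals the effort if the agent is single. Put

$$a^M=\prod_{(m,w)\in M}a_{mw},\qquad \Lambda_w=1+\sum_m a_{mw}x_m .$$

We sum over all ways of choosing one point of $\Pi_{mw}$ for each couple of $M$. By the Mecke formula [18], the expectation of such a sum is an integral over the positions of the chosen points, with density $a^M$, in which the remaining points are again independent Poisson processes.

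A married man needs $t_m>x_m$, which has probability $e^{-x_m}$. A single man has $x_m=t_m$, with density $e^{-x_m}$. The same holds for women. Stability means that no $\Pi_{mw}$ has a point in $(0,x_m)\times(0,y_w)$, which has probability $\exp(-\sum a_{mw}x_my_w)$. The stable states with couples $M$ therefore have density

$$a^M\,e^{-\sum_m x_m}\prod_w e^{-\Lambda_wy_w}. \tag{5}$$

Condition on these events and look at a married woman $w$. The points of $\Pi_{mw}$ with $x<x_m$ have second coordinates that form a Poisson process of rate $a_{mw}x_m$ on $(y_w,\infty)$. The difference $t_w-y_w$ is an independent exponential variable of rate one. So, with probability $a_{mw}x_m/\Lambda_w$, she has an offer and her best one comes from $m$.

Different women involve different processes and efforts. The arrows are thus independent, and $w\to w'$ has probability

$$R_{ww'}=\frac{a_{m(w'),w}\,x_{m(w')}}{\Lambda_w},\qquad w,w'\in J .$$

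At most one arrow leaves each woman, so the cycles that occur are disjoint. The indicator that there is no cycle is the sum of $(-1)^{|\mathcal C|}$ over all collections $\mathcal C$ of occurring cycles. Its expectation is the cycle expansion of $\det(1-R)$.

By Lemma 2, the density of the male optimal state is (5) multiplied by $\det(1-R)$. This factor does not involve $y$. Integrating over $y$ gives

$$\mathbb E\big[f(X)\mathbf 1\{\mu=M\}\big]=a^M\int_{x>0} f(x)\,e^{-\sum_m x_m}\,\frac{\det(1-R)}{\prod_w\Lambda_w}\,dx , \tag{6}$$

where the product runs over all women. We also see that, given $X$, the rescaled energy of $w$ in the male optimal state is exponential with rate $\Lambda_w$.

### 2.3 The Gaussian average

We now average over the matrix at fixed $\phi$, as is customary in the theory of disordered systems [19]. Let $n$ be the number of men and let $h_w$ be the columns of $H$. Given $H$, the density of $\phi$ is

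$$\pi^{-n}Z\,\exp\Big(-|\phi|^2-\sum_w|\phi^*h_w|^2\Big).$$

Its factor $Z$ cancels the denominator of (2). What remains is bounded by $e^{-|\phi|^2}$ times a polynomial in the $|H_{mw}|$, so we may exchange the integrations.

Fix $\phi$, and put $x_m=|\phi_m|^2$ and $D_w=\mathrm{diag}(a_{mw})_m$. The factor $e^{-|\phi^*h_w|^2}$ has mean $1/(1+\phi^*D_w\phi)=1/\Lambda_w$. After reweighting by these factors, the columns are still independent centred Gaussians. By the Sherman–Morrison formula their covariances are

$$\Sigma^w=D_w-D_w\phi\phi^*D_w/\Lambda_w .$$

Expand the determinant in (2). Each term contains one entry and one conjugate entry of every column $w\in J$. The reweighted mean of $Z\omega_M$ is therefore

$$\sum_{\sigma}\mathrm{sgn}(\sigma)\prod_{w\in J}\Sigma^w_{m(w),m(\sigma w)}
=a^M\det\Big(\delta_{ww'}-\phi_{m(w)}\,\frac{a_{m(w'),w}\,\overline{\phi_{m(w')}}}{\Lambda_w}\Big)_{w,w'\in J},$$

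where $\sigma$ runs over the permutations of $J$.

Since $\det(1-AB)=\det(1-BA)$, we can move the diagonal factor $\phi_{m(w)}$ to the right. The last determinant then becomes $\det(1-R)$. Finally, the map $\phi\mapsto x$ sends $\pi^{-n}d\phi$ to $dx$. The right side of (3) thus equals (6), and Theorem 1 is proved. ∎

## 3. Individual energy distribution

The fate of one agent is governed by one diagonal entry of a resolvent. Put

$$g_m=\big((1+HH^*)^{-1}\big)_{mm},\qquad g_w=\big((1+H^*H)^{-1}\big)_{ww},\qquad p_{mw}=\mathbb P\big((m,w)\in\mu\big).$$

**Theorem 3.** *In the market of Section 2, for every agent $v$, every $r\in[0,1]$ and every pair $(m,w)$,*

$$\mathbb P(\epsilon_v\ge r)=\mathbb E\,\frac1{1+r(1/g_v-1)},\qquad\quad p_{mw}=a_{mw}\,\mathbb E[g_mg_w]. \tag{7}$$

*In particular $\mathbb P(v\text{ is single})=\mathbb Eg_v$ and $\mathbb E\log\epsilon_v=\mathbb E\log g_v$.*

*Proof.* By symmetry we may take $v$ to be a woman $w$. Let $B$ be $H$ with column $w$ removed, and let $C'=(1+BB^*)^{-1}$. Cramer's rule and the matrix determinant lemma give

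$$g_w=\frac{\det(1+BB^*)}{Z}=\frac1{1+Q},\qquad Q=h_w^*C'h_w . \tag{8}$$

Summing (4) over the pairs $I,J$ with $w\notin J$ shows that $w$ is single with probability $\mathbb Eg_w$.

For $r>0$, delete the links on which $w$ has energy at least $r$. Let the women propose, in the same order, in the original and in the reduced market. The two runs coincide unless $w$ is refused on all her links of energy below $r$. So $\epsilon_w\ge r$ exactly when $w$ is single in the reduced market.

After her energies are divided by $r$, the reduced market is our model with the intensities $a_{mw}$ of this woman multiplied by $r$. This replaces $Q$ by $rQ$ and proves the first formula. Integrating $\mathbb P(\epsilon_w<r)\,dr/r$ over $(0,1)$ gives $\mathbb E\log\epsilon_w=-\mathbb E\log(1+Q)$.

For the second formula, treat $H_{mw}$ and its conjugate as independent variables. By (1) and (2), the weights of the matchings containing $(m,w)$ add up to $H_{mw}\,\partial\log Z/\partial H_{mw}$. Hence

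$$p_{mw}=\mathbb E\Big[H_{mw}\frac{\partial\log Z}{\partial H_{mw}}\Big]=\mathbb E\big[H_{mw}(H^*C)_{wm}\big]. \tag{9}$$

Gaussian integration by parts turns this into $a_{mw}$ times the mean of

$$\frac{\partial (H^*C)_{wm}}{\partial\overline{H_{mw}}}=(1-H^*CH)_{ww}\,C_{mm}=g_wg_m .\qquad ∎$$

We shall use two facts about the quantities in (8). First, $0\le C\le C'\le1$ and $C'-C$ has rank at most one, so

$$C'=C+\zeta\zeta^*\quad\text{with }|\zeta|\le1. \tag{10}$$

Second, given $B$, the variable $Q$ has the law of $\sum_j\lambda_jE_j$. Here the $E_j$ are independent standard exponentials, and the $\lambda_j\in[0,\bar a]$ are the eigenvalues of $D_w^{1/2}C'D_w^{1/2}$.

### 3.1 The other stable states

Theorem 3 describes the best stable outcome of each agent. When $\bar a$ is small, the worst one is hardly different.

**Proposition 4.** *Let $\epsilon_v^+$ be the highest energy of $v$ in any stable state. Then $\mathbb E\log(\epsilon_v^+/\epsilon_v)\le\log(1+\bar a)$.*

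*Proof.* Take $v=w$. By Section 2.2 and Theorem 1, $t_w\epsilon_w^+$ is distributed as an exponential variable with random rate $1+\phi^*D_w\phi$. By Theorem 1 for women, $t_w\epsilon_w$ is distributed as an exponential variable with random rate $1+Q$. Hence

$$\mathbb E\log(\epsilon_w^+/\epsilon_w)=\mathbb E\log(1+Q)-\mathbb E\log(1+\phi^*D_w\phi).$$

Let $\phi'=\phi+\xi\zeta$, where $\xi$ is an independent standard complex Gaussian. Given $H$, the vector $\phi'$ has covariance $C'$. The matrices $C'^{1/2}D_wC'^{1/2}$ and $D_w^{1/2}C'D_w^{1/2}$ have the same eigenvalues, so $\phi'^*D_w\phi'$ has the law of $Q$. Jensen's inequality in $\xi$ now gives

$$\mathbb E\log(1+Q)\le\mathbb E\log(1+\phi^*D_w\phi+\bar a)\le\mathbb E\log(1+\phi^*D_w\phi)+\log(1+\bar a).\qquad ∎$$

## 4. Partial information

Theorem 1 lets us apply Gaussian analysis to the market. We write $H$ as a linear function of independent standard real Gaussians, and $\nabla$ denotes the gradient in these variables. Thus $|\nabla f|^2$ is at most $\bar a/2$ times the squared Hilbert–Schmidt norm of the gradient with respect to $H$. We use the Gaussian Poincaré and logarithmic Sobolev inequalities [20]:

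$$\mathrm{Var}f\le\mathbb E|\nabla f|^2,\qquad \mathbb E[fe^f]-\mathbb Ee^f\log\mathbb Ee^f\le\tfrac12\,\mathbb E\big[|\nabla f|^2e^f\big].$$

### 4.1 Analytical estimation

Everybody is either single or married, so $\mathbb Eg_v+\sum_ua_{vu}\mathbb E[g_vg_u]=1$. Neglecting correlations gives the mean-field equations of [9, 10]:

$$s_v\Big(1+\sum_ua_{vu}s_u\Big)=1. \tag{11}$$

These are accurate as soon as each particular pair is unlikely to meet. The error bound does not depend on the size of the market, its imbalance, its geometry or the number of acquaintances per agent.

**Theorem 5.** *Equations (11) have a unique positive solution. If $\kappa=3\bar a<1$, then in the market of Section 2, for every agent $v$ and every $r\in[0,1]$,*

$$1-\kappa\;\le\;\mathbb P(\epsilon_v\ge r)\,\big[1+r(1/s_v-1)\big]\;\le\;\frac1{1-\kappa}. \tag{12}$$

*Moreover $p_{mw}=a_{mw}s_ms_w\,(1+O(\bar a))$ as $\bar a\to0$, with an absolute constant.*

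*Proof.* Take $v=w$, and put $T=\mathrm{Tr}(D_wC')$ and $q=\mathbb ET=\mathbb EQ$. We first bound the Laplace transform of $Q$. Since $\log(1+y)\ge y/(1+y)$, for $z\ge0$ we have

$$\mathbb E[e^{-zQ}\mid B]=\prod_j(1+z\lambda_j)^{-1}\le\exp\Big(-\frac{zT}{1+\bar az}\Big).$$

The gradient of $T$ with respect to $B$ is $-2C'D_wC'B$. Since $\|C'B\|\le1/2$, its squared Hilbert–Schmidt norm is at most $\mathrm{Tr}(D_w^2C'^2)\le\bar aT$. Hence $|\nabla T|^2\le\bar a^2T/2$.

We follow Herbst's argument [20]. For $L(z)=-\log\mathbb Ee^{-zT}$, the logarithmic Sobolev inequality gives $L\le z(1+\bar a^2z/4)L'$. So $L(z)(1+\bar a^2z/4)/z$ is nondecreasing, and it tends to $q$ as $z\to0$. Combining the two bounds,

$$\mathbb Ee^{-zQ}\le\exp\Big(-\frac{qz}{1+cz}\Big),\qquad c=\bar a+\frac{\bar a^2}4\le\frac\kappa2 .$$

Put $y=z/(1+cz)\le z$. Then $dz=(1+cz)^2dy$ and $(1+cz)^2\le e^{\kappa z}$. Using $r\le1$, we obtain

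$$\mathbb P(\epsilon_w\ge r)=\int_0^\infty e^{-z}\,\mathbb Ee^{-zrQ}\,dz\le\int_0^\infty e^{-(1-\kappa)y-rqy}\,dy=\frac1{1-\kappa+rq}.$$

Jensen's inequality gives the lower bound $1/(1+rq)$.

Let $b_v=\sum_ua_{vu}\mathbb Eg_u$, so that $b_w=\mathbb E\,\mathrm{Tr}(D_wC)$. By (10), $b_w\le q\le b_w+\bar a$. We have thus shown, for agents of either sex,

$$\Big|\frac1{\mathbb P(\epsilon_v\ge r)}-1-rb_v\Big|\le\kappa. \tag{13}$$

It remains to compare with (11). A positive solution exists by Brouwer's theorem. Put $\beta_v=\sum_ua_{vu}s_u=1/s_v-1$. Let $\rho$ be the largest of all the ratios $s_v/\mathbb Eg_v$ and $\mathbb Eg_v/s_v$, so that $\beta_v/\rho\le b_v\le\rho\beta_v$. Apply (13) with $r=1$ to an agent who attains $\rho$.

- If $\rho=s_v/\mathbb Eg_v$, then $\rho(1+\beta_v)\le1+\kappa+\rho\beta_v$, so $\rho\le1+\kappa$.
- If $\rho=\mathbb Eg_v/s_v$, then $(1+\beta_v)/\rho\ge1-\kappa+\beta_v/\rho$, so $\rho\le1/(1-\kappa)$.

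In both cases $(1-\kappa)\beta_v\le b_v\le\beta_v/(1-\kappa)$ for all $v$, and (13) gives (12). The same comparison between two solutions of (11), with $\kappa$ replaced by zero, proves uniqueness.

Finally, let $e_m$ be the $m$th coordinate vector. The gradient of $g_m$ with respect to $H$ has norm

$$2|Ce_m|\,|H^*Ce_m|\le|Ce_m|^2+|H^*Ce_m|^2=g_m ,$$

and likewise for women. The Poincaré inequality gives $\mathrm{Var}\,g_v\le\frac{\bar a}2\mathbb Eg_v^2$, hence $\mathrm{Var}\,g_v\le\bar a(\mathbb Eg_v)^2$. By Cauchy–Schwarz, $\mathbb E[g_mg_w]$ lies between $(1-\bar a)\mathbb Eg_m\mathbb Eg_w$ and $(1+\bar a)\mathbb Eg_m\mathbb Eg_w$. The last claim now follows from (7) and (12). ∎

Suppose now that there are $N$ agents of each sex, each with the same mean number of links $k=\sum_ua_{vu}>0$. Then $s_v=s=2/(1+\sqrt{1+4k})$. For large $k=\alpha N$, the typical rank $Ns$ is close to $\sqrt{N/\alpha}$, the scale found in [2].

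For the geometric mean of the energies, this value is an upper bound on every such network, whatever $\bar a$:

$$\ell:=\frac1{2N}\sum_v\mathbb E\log\epsilon_v\le\log s .$$

Indeed, Theorem 3 and Jensen's inequality give

$$1=\frac1{2N}\sum_v\mathbb Eg_v+\frac1N\sum_{m,w}a_{mw}\mathbb E[g_mg_w]\ge e^{\ell}+ke^{2\ell},$$

while $s+ks^2=1$.

### 4.2 Unhappy minority

When everybody's information grows, each agent gains both opportunities and rivals. In a given realization some agents may lose, as observed in [2]. One might expect certain positions in the network to lose on average too. In our model they do not.

**Corollary 6.** *Multiply all intensities by $\alpha>0$. For every $v$ and $r$, the probability $\mathbb P(\epsilon_v\ge r)$ is nonincreasing in $\alpha$. Moreover*

$$\mathbb P(v\text{ is single})=\int_{[0,\infty)}\frac{\nu_v(d\lambda)}{1+\alpha\lambda}$$

*for a probability measure $\nu_v$ that does not depend on $\alpha$. In particular this probability is completely monotone in $\alpha$.*

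*Proof.* The change replaces $H$ by $\sqrt\alpha H$. By the spectral theorem, $g_v$ becomes the integral of $1/(1+\alpha\lambda)$ against the spectral measure at $v$ of $HH^*$ (for a man) or of $H^*H$ (for a woman). It is therefore nonincreasing in $\alpha$ for each $H$. Apply (7), and let $\nu_v$ be the mean spectral measure. ∎

### 4.3 Asymmetric information

Now let only one agent $v$ become better informed, by multiplying all the $a_{vu}$ by $\alpha_v$. Introduce

$$\mathcal H=\begin{pmatrix}0&H\\H^*&0\end{pmatrix},\qquad G=(1+i\mathcal H)^{-1}=(1+\mathcal H^2)^{-1}-i\mathcal H(1+\mathcal H^2)^{-1}.$$

The first term is Hermitian and connects agents of the same sex. The second is anti-Hermitian and connects agents of opposite sex. In particular $G_{uu}=g_u$ and $\|G\|\le1$.

For $u\ne v$, the change turns $g_u$ into the $(u,u)$ entry of $(1+(\alpha_v^{-1}-1)e_ve_v^*+i\mathcal H)^{-1}$. Its derivative at $\alpha_v=1$ is $G_{uv}G_{vu}$. Therefore

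$$\frac{\partial\,\mathbb P(u\text{ is single})}{\partial\alpha_v}\Big|_{\alpha_v=1}=\begin{cases}+\,\mathbb E|G_{uv}|^2&\text{if }u,v\text{ have the same sex},\\[2pt]-\,\mathbb E|G_{uv}|^2&\text{otherwise.}\end{cases} \tag{14}$$

The signs are those of classical comparative statics [21]. Equation (14) also gives the magnitudes, and shows that they are reciprocal: the information of $v$ affects the marriage chances of $u$ exactly as much as that of $u$ affects those of $v$.

### 4.4 Number of marriages

Let $K$ be the number of couples, which is the same in all stable states. Let $\chi$ be the derivative of $\mathbb EK$ at $\alpha=1$ when all intensities are multiplied by $\alpha$. The fluctuations of the market are tied to this response to information.

**Theorem 7.** *In the market of Section 2,*

$$\chi\le\mathrm{Var}K\le(1+2\bar a)\chi .$$

*Along any sequence of such markets with $\bar a$ bounded and $\chi\to\infty$, the variable $(K-\mathbb EK)/\sqrt{\mathrm{Var}K}$ converges in law to a standard Gaussian.*

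*Proof.* By (4) and Cauchy–Binet, $\mathbb Ez^K=\mathbb E[\det(1+zHH^*)/Z]$. We may therefore realize $K$, given $H$, as a sum of independent Bernoulli variables with parameters $\sigma_j^2/(1+\sigma_j^2)$, where the $\sigma_j$ are the singular values of $H$. Its conditional mean and variance are

$$f=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2},\qquad V=\sum_j\frac{\sigma_j^2}{(1+\sigma_j^2)^2},$$

and $\mathbb EV=\chi$.

A spectral sum $\sum_j\psi(\sigma_j)$ has squared Hilbert–Schmidt gradient $\sum_j\psi'(\sigma_j)^2$. For both $f$ and $V$ this is at most $4V$. Hence $|\nabla f|^2$ and $|\nabla V|^2$ are at most $2\bar aV$, and both $\mathrm{Var}f$ and $\mathrm{Var}V$ are at most $2\bar a\chi$. Since $\mathrm{Var}K=\chi+\mathrm{Var}f$, the first claim follows.

For the second we use Chatterjee's second-order argument [22]. Let $\xi$ be the vector of standard Gaussian coordinates and $\xi'$ an independent copy. Put

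$$W=\int_0^1\big\langle\nabla f(\xi),\nabla f(\rho\xi+\sqrt{1-\rho^2}\,\xi')\big\rangle\,d\rho .$$

The Gaussian covariance identity states that $\mathrm{Cov}(f,\psi(f))=\mathbb E[W\psi'(f)]$ for smooth $\psi$. In particular $\mathbb EW=\mathrm{Var}f$.

Up to an additive constant, $f=-\frac12\mathrm{Tr}\,G$. Its second derivative along a Hermitian perturbation $\mathcal B$ of $\mathcal H$ is $\mathrm{Tr}(G\mathcal BG\mathcal BG)$, of modulus at most $\|\mathcal B\|_{HS}^2$. So the Hessian of $f$ in $\xi$ has operator norm at most $\bar a$. The Poincaré inequality in $(\xi,\xi')$ gives

$$\mathrm{Var}W\le4\bar a^2\,\mathbb E|\nabla f|^2\le8\bar a^3\chi .$$

By the covariance identity, the function $\Psi(\lambda)=\mathbb Ee^{i\lambda(f-\mathbb Ef)}$ satisfies $|\Psi'+\lambda\Psi\,\mathrm{Var}f|\le|\lambda|\sqrt{8\bar a^3\chi}$. Integrating,

$$\big|\Psi(\lambda)-e^{-\lambda^2\mathrm{Var}f/2}\big|\le\lambda^2\sqrt{2\bar a^3\chi}.$$

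Take $\lambda=z/\sqrt{\mathrm{Var}K}$ with $z$ fixed, so that this error tends to zero. The Bernoulli representation gives

$$\mathbb E\big[e^{i\lambda(K-f)}\mid H\big]=\exp\big(-\lambda^2V/2+O(|\lambda|^3V)\big),$$

and $V/\chi\to1$ in probability. Therefore

$$\mathbb Ee^{i\lambda(K-\mathbb EK)}=e^{-\lambda^2(\chi+\mathrm{Var}f)/2}+o(1)=e^{-z^2/2}+o(1).\qquad ∎$$

### 4.5 Fixed networks

Since Theorem 1 holds for all intensities, it is also a generating function for the classical model, which has neither efforts nor parallel links.

**Theorem 8.** *Let $\Gamma$ be a finite simple bipartite graph. Let the agents rank their neighbours independently and uniformly at random, and prefer any neighbour to staying single. For every edge $e$,*

$$\mathbb P(e\text{ belongs to the male optimal matching})=\sum_{S}(-1)^{|S|-1}\frac{\tau(S)}{\prod_{v}d_S(v)}. \tag{15}$$

*The sum runs over the connected sets $S$ of edges of $\Gamma$ that contain $e$. Here $\tau(S)$ is the number of spanning trees of $S$, $d_S(v)$ is the degree of $v$ in $S$, and the product runs over the vertices of $S$.*

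For example, the middle edge of a path with three edges has probability $1-\frac12-\frac12+\frac14=\frac14$.

*Proof.* Let $e=(m,w)$. For a multigraph $S$, let $P(S)$ be the probability that $m$ marries $w$ in the male optimal state, with uniformly random preferences over links. For a simple edge set $S$ put

$$\hat P(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(S'),\qquad\text{so that}\qquad P(\Gamma)=\sum_{S\subseteq\Gamma}\hat P(S).$$

The probability $p_{mw}$ of Section 3 is the average of $P$ over the Poisson multiplicities and the efforts. Differentiating a Poisson average with respect to its mean replaces the averaged function by its forward difference. As $P$ is bounded and the efforts have all moments, $p_{mw}$ is smooth on the closed orthant $a\ge0$. The coefficient of $\prod_{e'\in S}a_{e'}$ in its Taylor expansion at zero is

$$\hat P(S)\;\mathbb E\prod_vt_v^{d_S(v)}=\hat P(S)\prod_vd_S(v)!\,.$$

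On the other hand, expand $C$ in (9) as a finite geometric sum with remainder. For every $l$,

$$p_{mw}=\sum_{j=1}^{l}(-1)^{j-1}\,\mathbb E\big[H_{mw}\big(H^*(HH^*)^{j-1}\big)_{wm}\big]+O(\bar a^{\,l+1}).$$

The $j$th term is a sum over closed walks of length $2j$ that start with the step $m\to w$. Steps from a man carry entries of $H$, and steps from a woman carry their conjugates. The coefficient of $\prod_{e'\in S}a_{e'}$ is thus $(-1)^{|S|-1}$ times the number of such walks that use each edge of $S$ once in each direction, and no other edge.

These walks are the Eulerian circuits of the digraph obtained by orienting each edge of $S$ both ways. They exist only if $S$ is connected and contains $e$. By the BEST theorem [23], the number of Eulerian circuits with a prescribed first arc is the number of spanning arborescences with a given root times $\prod_v(\mathrm{outdeg}(v)-1)!$. Here this equals $\tau(S)\prod_v(d_S(v)-1)!$. Comparing the two expressions for the coefficient gives (15). ∎

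## 5. Matchmaker

The matchmaker of [2] collects the preference lists and recommends partners, at the risk that some clients desert him. Consider a weaker intermediary, who never sees the lists. He only sets the intensities $a_e=e^{\theta_e}$ on a set $\Gamma$ of admissible pairs, with zero intensity elsewhere, and lets the proposal algorithm run. The result is stable, so nobody has a reason to desert.

Such an intermediary can produce any strictly feasible pattern of marriage probabilities, and in exactly one way. In markets with monetary transfers, statements of this kind come from convex duality [24]. Without transfers, identification is known in the large-market limit [10]. Theorem 1 supplies a convex potential at finite size.

**Theorem 9.** *In the market of Section 2, the function $F(\theta)=\mathbb E\log\det(1+HH^*)$ is strictly convex on $\mathbb R^\Gamma$, and $p_e=\partial F/\partial\theta_e$. The map $\theta\mapsto(p_e)_{e\in\Gamma}$ is a bijection onto*

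$$\mathcal P=\Big\{p:\ p_e>0\text{ for all }e\in\Gamma,\ \ \sum_{e\ni v}p_e<1\text{ for all }v\Big\}.$$

*Proof.* Write $H_e=e^{\theta_e/2}\xi_e$ with standard complex Gaussians $\xi_e$. Then $\partial\log Z/\partial\theta_e$ is the real part of $H_e\,\partial\log Z/\partial H_e$, and (9) gives $\nabla_\theta F=p$. By Theorem 3, $p\in\mathcal P$.

Convexity follows as for Ronkin functions [25]. Replace $\theta$ by $\theta+z\eta$, with $\eta$ real and $z$ complex. By (1), $Z$ is a sum of squared moduli of entire functions of $z$. So $\log Z$ is subharmonic in $z$, and so is its mean. By rotation invariance of the $\xi_e$, this mean is $F(\theta+\eta\,\mathrm{Re}\,z)$. A subharmonic function of $\mathrm{Re}\,z$ alone is convex.

The function $F$ is also real analytic. Indeed it is the integral of $\log Z$ against the density $\prod_e\pi^{-1}e^{-\theta_e}\exp(-e^{-\theta_e}|H_e|^2)$, and this integral is holomorphic for $|\mathrm{Im}\,\theta_e|<\pi/2$.

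Let $F_0(\theta)=\max_M\sum_{e\in M}\theta_e$, the maximum being over the matchings in $\Gamma$. We claim that $F-F_0$ is bounded. From above,

$$F\le\log\mathbb EZ=\log\sum_Ma^M\le F_0+\text{const}.$$

From below, $Z\ge|\det H_{IJ}|^2$, where $I,J$ are the married sets of any matching $M$. For $e\in M$, this determinant is $\pm H_e$ times a minor, plus terms that do not contain $H_e$. Averaging over the phase of $H_e$ with Jensen's formula gives

$$\mathbb E\log|\det H_{IJ}|^2\ge\mathbb E\log|H_e|^2+\mathbb E\log|\text{minor}|^2.$$

By induction, $F\ge\sum_{e\in M}(\theta_e-\gamma)$, where $\gamma$ is Euler's constant. This proves the claim.

If $F$ were affine on a segment of direction $\eta$, analyticity would make it affine on the whole line. The claim would then force $F_0(\eta)+F_0(-\eta)=0$. The empty set and the single edges are matchings, so this implies $\eta=0$. Hence $F$ is strictly convex and its gradient is injective.

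Finally, since $\Gamma$ is bipartite, $\mathcal P$ is the interior of the convex hull of the indicator vectors of its matchings. For $p\in\mathcal P$ there is thus $c>0$ with $F_0(\theta)-p\cdot\theta\ge c|\theta|$. The function $F(\theta)-p\cdot\theta$ therefore attains its minimum, and there $\nabla_\theta F=p$. ∎

## 6. Market implications

Read as a market, the model says that a general improvement in the means of contact lowers everybody's risk of failing to trade, with diminishing returns, whatever the pattern of contacts. An improvement reserved for one participant helps the other side and hurts competitors, by the amounts in (14). An intermediary who only arranges meetings can steer all the trading probabilities without asking anyone for private information.

Theorem 1 extends at once to efforts that are mixtures of exponentials, which include laws with Pareto tails. One conditions on the scale of each effort and absorbs it into the intensities. Very broad distributions of contacts are therefore covered by the exact formulas, although Theorems 5 and 7 still need their bounds on $\bar a$.

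The Gaussian representation does rely on the exponential law and on the Poisson links. For a fixed graph we have only the alternating sum (15). We have also not treated the Ground State or the First Choice rule of [2]. Comparing them with the stable outcome on a general network remains open.
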